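\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks]{hyperref}
\newcommand{\id}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}

\begin{document}
\title{Spectral form factor of the scaling ensemble of quantum scrambling
from a single integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scaling theory of Kalsi, Romito, and Schomerus models efficient scrambling
by a one-parameter M\"obius transform of a Haar-distributed unitary matrix. Its
main result is an exact expression for the spectral form factor of this
ensemble. We prove this expression, for every matrix dimension, every order, and
every scaling parameter $-1\leq a\leq 1$, directly from the invariance of the
Haar measure. One integration by parts gives a recursion whose solution is the
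constant one, and the ramp and plateau follow by counting terms. The proof needs
no joint eigenvalue distribution, sums over permutations, representation theory,
or previously known random-matrix averages.
\end{abstract}

\section{Introduction}

The spectral form factor is a standard measure of how closely a quantum system
follows random-matrix theory \cite{HaakeBook}. In the circular unitary ensemble
(CUE), which describes fully ergodic dynamics without time-reversal symmetry, it
consists of a linear ramp that ends abruptly in a plateau \cite{Dyson}. Kalsi,
Romito, and Schomerus \cite{KRS} extended this benchmark to the approach to
ergodicity. They proposed a scaling ensemble that connects the identity to the
CUE, and computed its form factor exactly at every point in between.

The answer is elementary, but its usual derivations rest on substantial results.
One route, which includes that of Ref.~\cite{KRS}, starts from Weyl's
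integration formula for the joint distribution of the eigenvalues and then
integrates the eigenvalues out \cite{Dyson,Haake96,Taylor}. Another uses the
irreducible characters of the unitary and symmetric groups \cite{DS,DE}.
Integration by parts on the group needs neither. Pastur and Vasilchuk \cite{PV}
used it to show that trace moments of sufficiently low order are Gaussian, which
accounts for the ramp. The scaling ensemble, however, involves arbitrarily high
powers of a CUE matrix, so that already its first-order form factor depends on
the whole plateau.

In this work, we show that one integration by parts gives the ramp and the
plateau together. We split the trace of the $q$th power of an $N\times N$ matrix
into $\min(q,N)$ pieces, and show that in the CUE each piece has overlap exactly
one with the whole trace. The pieces are Taylor coefficients built from a ratio
of two characteristic polynomials, and the required properties follow by
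differentiating that ratio. The form factor of the scaling ensemble is then a
consequence of Parseval's identity.

Section~\ref{sec:background} states the formula to be proved and relates our
method to earlier ones. Section~\ref{sec:derivation} contains the entire proof.
Section~\ref{sec:applications} records two short consequences, and
Section~\ref{sec:conclusions} concludes.

\section{Background and objective}\label{sec:background}

\subsection{The scaling ensemble and its spectral form factor}

Let $V$ be drawn from the CUE, that is, from the normalized Haar measure on the
unitary group $\mathrm U(N)$. An overline denotes the average over $V$, and a
star denotes complex conjugation. The scaling ensemble and its spectral form
factor (SFF) are
\begin{equation}\label{eq:ensemble}
 U=(a\id+V)(\id+aV)^{-1},\qquad K_n=\overline{|\tr U^n|^2}.
\end{equation}
Our objective is to prove the main result of Ref.~\cite{KRS}: \emph{for all
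integers $N\geq1$ and $n\geq0$, and all real $a$ with $|a|\leq1$,}
\begin{equation}\label{eq:main}
 K_n=N+N(N-1)a^{2n}-\sum_{q=1}^{N}(N-q)\,c_{q,n}^2,\qquad
 c_{q,n}=\frac1{q!}\frac{d^q}{dv^q}\left.\frac{(a+v)^n}{(1+av)^n}\right|_{v=0}.
\end{equation}
We write $p_k=\tr V^k$ for any integer $k$, so that $p_{-k}=p_k^*$ for unitary
$V$. At $a=0$, Eq.~\eqref{eq:main} contains Dyson's formula \cite{Dyson}
\begin{equation}\label{eq:cue}
 \overline{|p_q|^2}=\min(q,N)\qquad(q\geq1).
\end{equation}

\subsection{Relation to earlier derivations}

Conversely, Eq.~\eqref{eq:main} follows from Eq.~\eqref{eq:cue} by expanding
$U^n$ in powers of $V$. This is the standard treatment of linear eigenvalue
statistics \cite{DE,Taylor}, and Appendix~C of Ref.~\cite{KRS} applies it for
$n=1$. We use the same reduction. Since it leaves all of the difficulty in
Eq.~\eqref{eq:cue}, we do not assume that formula, and our simplification lies
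in its proof.

The most direct earlier proof known to us first changes variables from $V$ to
its eigenvalues and eigenvectors. This requires the Jacobian, the multiplicity
of the parametrization, and the removal of degenerate spectra, and results in
Weyl's formula. One then expands two Vandermonde determinants and identifies the
pairs of permutations that survive the integration (see, e.g.,
Ref.~\cite{Taylor}). This last count is short once Weyl's formula is granted.
Our argument replaces both stages by a calculation with the product rule, and it
is in this sense, measured from the definition of the ensemble, that it is
simpler.

Several of its ingredients are known. Integration by parts for Haar averages of
traces is the method of Ref.~\cite{PV}. That ratios of characteristic
polynomials turn such identities into closed linear equations is used for
$\beta$-ensembles and their limits by Desrosiers and Liu \cite{DL} and by
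Bourgade and Huang \cite{BH}. Our pieces $H_{lm}$ are, up to sign, the Schur
functions of hook shape. Equations~\eqref{eq:H} and \eqref{eq:split} below are
classical identities for these functions \cite{Macdonald}, the second of which
also underlies the proof by characters \cite{DE}, and Eq.~\eqref{eq:eigen} gives
their Casimir eigenvalue. We derive all that we need without this
identification. The step for which we know no earlier source is the recursion
\eqref{eq:recursion}, which takes the place of Weyl's formula or of character
orthogonality.

\section{Derivation of the spectral form factor}\label{sec:derivation}

\subsection{Integration by parts}

All functions below, scalar or matrix-valued, are holomorphic in the entries of
$V$ near $\mathrm U(N)$. For a complex $N\times N$ matrix $X$, we set
$D_Xf(V)=\frac{d}{dt}f(e^{tX}V)|_{t=0}$, which is complex-linear in $X$. We
define the gradient of a scalar function $f$ and the divergence of a matrix
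function $Z$ by
\begin{equation}
 D_Xf=\tr(X\nabla f),\qquad \Div Z=\sum_{i,j}D_{E_{ij}}Z_{ij},
\end{equation}
where $E_{ij}$ are the matrix units. These definitions give $\nabla p_k=kV^k$
and the two rules
\begin{gather}
 \Div(fZ)=f\Div Z+\tr(Z\nabla f),\label{eq:product}\\
 \Div Z=\tr A\,\tr B\quad\text{if}\quad D_XZ=AXB\ \text{ for all }X,
 \label{eq:AXB}
\end{gather}
the latter because $(AE_{ij}B)_{ij}=A_{ii}B_{jj}$.

For anti-Hermitian $X$, the matrix $e^{tX}$ with real $t$ is unitary, and Haar
invariance gives $\overline{D_Xf}=0$. By complex linearity this holds for every
$X$, so every divergence averages to zero. Applying this to $p_{-q}Z$ and using
Eq.~\eqref{eq:product}, we obtain
\begin{equation}\label{eq:parts}
 \overline{p_{-q}\Div Z}=q\,\overline{\tr(V^{-q}Z)}.
\end{equation}
The obvious choice $Z=\nabla p_q$ introduces unknown averages of three traces.
We avoid them by splitting $p_q$ into pieces on which $\Div\nabla$ acts as
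multiplication by a number.

\subsection{Splitting the trace}

For $|x|,|z|<1$, let
\begin{equation}\label{eq:H}
 F=\frac{\det(\id-xV)}{\det(\id-zV)},\qquad
 H=\frac{F-1}{z-x}=\sum_{l,m\geq0}H_{lm}\,x^lz^m.
\end{equation}
The polynomial $\det(\id-xV)-\det(\id-zV)$ is divisible by $z-x$, and the
quotient has degree at most $N-1$ in $x$. Hence $H$ is holomorphic also at
$x=z$, and
\begin{equation}\label{eq:cutoff}
 H_{lm}=0\qquad\text{for }l\geq N.
\end{equation}
Since $F$ depends only on $xV$ and $zV$, the coefficient $H_{lm}$ is a
homogeneous polynomial of degree $l+m+1$ in the entries of $V$.

To express the derivatives of $H$, we introduce
\begin{equation}
 R_x=(\id-xV)^{-1},\qquad r_x=\tr R_x,\qquad Y=VR_xR_z.
\end{equation}
These matrices commute, and satisfy $xVR_x=R_x-\id$ and $R_z-R_x=(z-x)Y$.
Determinants are differentiated by $d\det M=\det M\,\tr(M^{-1}dM)$. Identities
obtained after division by $z-x$ extend to $x=z$ by continuity.

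At $x=z$ we have $H=-\partial_xF=\tr(VR_z)=\sum_{q\geq1}p_qz^{q-1}$. Comparing
coefficients and using Eq.~\eqref{eq:cutoff} gives the splitting
\begin{equation}\label{eq:split}
 p_q=\sum_{l=0}^{\min(q,N)-1}H_{l,\,q-1-l}\qquad(q\geq1).
\end{equation}

We next compute the gradient of the pieces. From $\nabla F=F(R_z-R_x)$ and
$F=1+(z-x)H$, we find
\begin{equation}\label{eq:gradH}
 \nabla H=FY=Y+H(R_z-R_x).
\end{equation}
With $q=l+m+1$, the coefficient of $x^lz^m$ reads
\begin{equation}\label{eq:grad}
 \nabla H_{lm}=V^{q}+\sum_{j=1}^{m}H_{l,m-j}V^j-\sum_{j=1}^{l}H_{l-j,m}V^j.
\end{equation}

For the divergence, we start from $D_XR_z=R_zX(R_z-\id)$. Rule \eqref{eq:AXB}
gives $\Div R_z=r_z(r_z-N)$. Subtracting the same expression at $x$ and dividing
by $z-x$ yields $\Div Y=(r_x+r_z-N)\tr Y$. By Eq.~\eqref{eq:product},
\begin{equation}\label{eq:div}
 \Div(FY)=F\big[(r_x+r_z-N)\tr Y+\tr\big(Y(R_z-R_x)\big)\big].
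\end{equation}
The same terms arise from the operator $\delta=z\partial_z-x\partial_x$, for
which
\begin{equation}
 \delta F=(r_x+r_z-2N)F,\qquad \delta Y=Y(R_z-R_x).
\end{equation}
The right-hand side of Eq.~\eqref{eq:div} is therefore $(N+\delta)(F\tr Y)$,
which means that $\Div\nabla H=(N+\delta)\tr\nabla H$. Now $\delta$ multiplies
$x^lz^m$ by $m-l$, and $\tr\nabla H_{lm}=D_{\id}H_{lm}=qH_{lm}$ by homogeneity.
Thus
\begin{equation}\label{eq:eigen}
 \Div\nabla H_{lm}=q\,(N+m-l)\,H_{lm}.
\end{equation}

\subsection{Ramp and plateau}

Consider the overlap of each piece with the trace of the same degree,
\begin{equation}
 \eta_{lm}=\overline{H_{lm}\,p_{-(l+m+1)}}.
\end{equation}
We apply Eq.~\eqref{eq:parts} with $Z=\nabla H_{lm}$ and $q=l+m+1$, inserting
Eq.~\eqref{eq:eigen} on the left and Eq.~\eqref{eq:grad} on the right. The
factor $q$ cancels. On the right, each piece of degree $q-j$ is multiplied by
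$p_{-(q-j)}$, so that the equations close:
\begin{equation}\label{eq:recursion}
 (N+m-l)\,\eta_{lm}=N+\sum_{j=1}^{m}\eta_{l,m-j}-\sum_{j=1}^{l}\eta_{l-j,m}.
\end{equation}
Induction on $l+m$ now shows that
\begin{equation}
 \eta_{lm}=1\qquad\text{for }0\leq l<N,\ m\geq0.
\end{equation}
Indeed, every overlap on the right of Eq.~\eqref{eq:recursion} has first index
below $N$ and a smaller index sum, and hence equals one (for $l=m=0$ there are
none). The right-hand side is then $N+m-l$, which is positive and can be
cancelled.

Finally, we multiply Eq.~\eqref{eq:split} by $p_{-q}$ and average. Each of the
$\min(q,N)$ terms contributes one, which proves Eq.~\eqref{eq:cue} for all
$q\geq1$.

\subsection{Passage to the scaling ensemble}

Let $|a|<1$. The function
\begin{equation}
 f_n(v)=\left(\frac{a+v}{1+av}\right)^n=\sum_{q\geq0}c_{q,n}v^q
\end{equation}
is holomorphic in a disk of radius larger than one, so its real coefficients
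$c_{q,n}$ are absolutely summable. As $c_{0,n}=a^n$, we have the uniformly
convergent series $\tr U^n=Na^n+\sum_{q\geq1}c_{q,n}p_q$. Invariance under
$V\to e^{i\theta}V$ removes all cross terms from the average of its squared
modulus, and Eq.~\eqref{eq:cue} gives
\begin{equation}\label{eq:positive}
 K_n=N^2a^{2n}+\sum_{q\geq1}\min(q,N)\,c_{q,n}^2.
\end{equation}
Since $|f_n|=1$ on the unit circle, Parseval's identity states that
$\sum_{q\geq1}c_{q,n}^2=1-a^{2n}$. Writing $\min(q,N)=N-\max(N-q,0)$, we
conclude that
\begin{equation}
 K_n=N^2a^{2n}+N(1-a^{2n})-\sum_{q=1}^{N}(N-q)\,c_{q,n}^2,
\end{equation}
which is Eq.~\eqref{eq:main}.

At the endpoints $a=\pm1$, the matrix $\id+aV$ is almost surely invertible,
because for any fixed $V$ only finitely many phases make $\id+ae^{i\theta}V$
singular. Then $U=a\id$ and $c_{q,n}=0$ for $q\geq1$, so both sides of
Eq.~\eqref{eq:main} equal $N^2$. This completes the proof.

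\section{Applications}\label{sec:applications}

All terms in Eq.~\eqref{eq:positive} are nonnegative, which makes this form of
the result convenient to use. We give two examples, both for $|a|<1$.

\subsection{First-order form factor}

For $n=1$ and $q\geq1$, the coefficients are $c_{q,1}=(1-a^2)(-a)^{q-1}$. With
$\sum_{q\geq1}\min(q,N)s^{q-1}=(1-s^N)/(1-s)^2$ at $s=a^2$, we recover the
closed expression of Ref.~\cite{KRS},
\begin{equation}
 K_1=1+N^2a^2-a^{2N}.
\end{equation}

\subsection{Bounds on the connected form factor}

On the unit circle $f_n^*=1/f_n$, and $f_n$ has $n$ zeros inside, counted with
multiplicity. Parseval's identity and the argument principle therefore give
\begin{equation}
 \sum_{q\geq1}q\,c_{q,n}^2
 =\frac1{2\pi i}\oint_{|v|=1}\frac{f_n'(v)}{f_n(v)}\,dv=n.
\end{equation}
Comparing $\min(q,N)$ with $1$, $q$, and $N$ in Eq.~\eqref{eq:positive}, we find
\begin{equation}
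 1-a^{2n}\leq K_n-N^2a^{2n}\leq\min\big\{n,\,N(1-a^{2n})\big\}.
\end{equation}
The connected SFF of the scaling ensemble thus never exceeds its CUE value. For
fixed $n$ and $a$, it tends to $n$ as $N\to\infty$, by monotone convergence.

\section{Conclusions and Outlook}\label{sec:conclusions}

We have derived the exact SFF \eqref{eq:main} of the scaling ensemble
\eqref{eq:ensemble} from Haar invariance, matrix differentiation, and Parseval's
identity. In this derivation, the CUE ramp has unit slope because each further
power adds one piece of unit overlap to the trace. The plateau begins at $q=N$
because the characteristic polynomial has degree $N$ and supplies no further
pieces.

The algebraic identities \eqref{eq:split}, \eqref{eq:grad}, and \eqref{eq:eigen}
do not depend on the distribution of $V$, which enters the recursion only
through Eq.~\eqref{eq:parts}. It would be interesting to know which other
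ensembles, in particular those with time-reversal symmetry, admit a comparably
simple recursion.

\end{document}
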